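# Formats and Memory of Winning Strategies for Stair Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stair parity condition evaluates a play on a pushdown graph only at the positions whose stack height is never undercut later. We ask how the number of priorities affects the strategies needed to win. On one-counter graphs, one-counter strategies always suffice for two priorities, and in general do not suffice for three. The second fact refutes a statement of Fridman (2010). On pushdown graphs with $k\ge3$ priorities, the worst-case memory needed at stack height $n$, in addition to the current configuration, is $\Theta(k\log n)$ bits. No fixed number of realtime counters suffices for all stair one-counter games. Finally, emptiness of alternating two-way tree automata with stair acceptance is 2EXPTIME-complete, and their translation into nondeterministic one-way automata is doubly exponential in the worst case.

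## 1 Introduction

A controller that interacts forever with its environment can be viewed as a strategy in an infinite game. Church's Problem asks for such a strategy when the winning condition is given. Büchi and Landweber [2] showed that finite-state conditions lead to finite-state strategies, and Rabinovich and Thomas [10] found similar correspondences for several logics. For infinite-state games the following is known.

**Theorem 1** (Walukiewicz [13], Fridman [5]). *Parity pushdown games are determined with pushdown winning strategies. For visibly, realtime and one-counter games, the strategy can be chosen of the same type as the game.*

Fridman states the same correspondence for *stair* parity conditions. Löding, Madhusudan and Serre [9] introduced these conditions to determinize visibly pushdown automata on infinite words; see also [8]. They solved the resulting games with strategies that store a set of states for every stack level. They also showed that visibly pushdown winning conditions can require infinite memory. This does not decide whether a counter suffices, since a counter is itself an infinite memory.

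Theorem 1 holds for any number of priorities. We ask whether that number matters under the stair condition, and find that it does. Stair one-counter games with two priorities have one-counter winning strategies, while games with three priorities need not. In general, the memory required at stack height $n$ is polynomial in $n$, with a worst-case degree linear in the number of priorities. The bound given by the strategies of [9] is exponential in $n$.

In particular, the assertion about StD1CL$_\omega$-games in item 4 of the main theorem of [5] is false. Its proof carries the method of Kupferman and Vardi [7, 12] over to two-way tree automata with stair acceptance, and implicitly assumes that positional strategies suffice. We show that these automata have no singly exponential translation into nondeterministic one-way automata at all. The results of [5] on ordinary parity conditions are not affected, nor is the existence of pushdown strategies for stair games.

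Section 2 fixes notation and states the results. Section 3 recalls the solution of stair games from [9]. Section 4 contains the proofs, and Section 5 lists two remaining questions.

## 2 Preliminaries and Main Results

### Stair Games, Strategies and Memory

A *pushdown game* is given by a deterministic pushdown machine with states $Q=Q_0\cup Q_1$ and a priority function $col\colon Q\to\mathbb N$. Player $i$ moves in the states of $Q_i$. We refer to Player 0 as "she" and to Player 1 as "he". Moves are labeled by letters or by $\varepsilon$, and an $\varepsilon$-move is the only move from its configuration. Plays start in $q_{in}$ with the empty stack. A player who cannot move loses. A *one-counter game* has a single stack symbol.

Games are in normal form: every move pushes one symbol, pops one symbol, or is a *skip*. The *level* of a position is its stack height, starting from $0$. A *history* is a finite play prefix. A position of a history or play is *pending* if no later position has a lower level. The pending positions of a history have nondecreasing levels, and every level up to the current one has at least one.

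The pending positions of an infinite play are its *steps*. In a *stair game*, Player 0 wins an infinite play if the least priority occurring at infinitely many steps is even. A play *diverges* if its level tends to infinity. Otherwise its steps are, from some point on, the positions on the lowest level visited infinitely often.

The normal form does not restrict one-counter games. A long push can be split by $\varepsilon$-moves whose intermediate states inherit the priority of the source state. An intermediate position is a step only if the source position is one, so the winner is unchanged.

Let $\sigma$ be a strategy of Player 0. The *residual* of a $\sigma$-history, meaning a history consistent with $\sigma$, is the set of its continuations consistent with $\sigma$. Let $\mathrm{mem}_\sigma(v)$ be the number of residuals of $\sigma$-histories ending in the configuration $v$. This is the number of memory states needed at $v$ when the configuration itself is available for free. The strategy has *bounded memory* if $\mathrm{mem}_\sigma$ is bounded, and is *positional* if $\mathrm{mem}_\sigma\le1$.

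A *one-counter strategy* is realized by a deterministic one-counter automaton with output, zero tests and $\varepsilon$-moves. In the games used for lower bounds, Player 0 has only the letters $\mathsf{yes}$ and $\mathsf{no}$. An automaton *decides* $\sigma$ if, on the labels of each $\sigma$-history ending in a state of Player 0, it accepts exactly when $\sigma$ plays $\mathsf{yes}$. Both definitions of a one-counter strategy in [5] yield a deterministic one-counter automaton that decides it.

A *realtime $d$-counter automaton* is deterministic, has $d$ counters with zero tests, and makes one move per letter. Each move changes the counters by bounded amounts.

### Main Results

**Theorem 2.** *Let $I\subseteq\mathbb N$ be a nonempty finite interval. Consider the stair one-counter games with priorities in $I$ that Player 0 wins. The following are equivalent.*

1. *$|I|\le2$.*
2. *In each of these games she has a one-counter winning strategy.*
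3. *In each of these games she has a winning strategy of bounded memory.*

Exchanging the players and adding one to all priorities gives the same result for Player 1.

A one-counter game is *blind* if each move available on level $0$ is available on all levels. It is *visibly* if the letter of a move determines its stack operation.

**Theorem 3.**

1. *If Player 0 wins a stair pushdown game with $k$ priorities, she has a winning strategy $\sigma$ with $\mathrm{mem}_\sigma(v)\le(n+2)^{3(k-1)}$ for all $n$ and all $v$ on level $n$. If the priorities are $1$ and $2$, she has a positional one.*
2. *For every $d\ge1$, Player 0 wins a certain blind, visibly one-counter stair game with priorities $0,\dots,2d$ and a state $x$ such that every winning strategy $\sigma$ satisfies $\mathrm{mem}_\sigma(x,2n)=\Omega(n^d)$. No winning strategy in this game is decided by a realtime $d$-counter automaton, or by a deterministic one-counter automaton with $\varepsilon$-moves.*

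### Alternating Two-Way Tree Automata

An alternating two-way parity tree automaton (A2TA) reads a $\Sigma$-labeled full tree $\Gamma^*$, with $\Gamma$ finite. Its transitions $\delta(q,a)$ are positive Boolean formulas over atoms $(\uparrow,q')$, $(\circ,q')$ and $(\downarrow_A,q')$. These move to the parent, stay, and move to the child $A$, respectively. In the acceptance game, Player 0 resolves disjunctions and Player 1 resolves conjunctions. Moving up from the root counts as *false*.

A *stair A2TA* (StA2TA) [5] evaluates this game by the stair condition, with the depth of a node as its level. We write N1TA for nondeterministic one-way parity tree automata. Words are the case $|\Gamma|=1$.

**Theorem 4.** *Emptiness of StA2TA is 2EXPTIME-complete on trees and EXPSPACE-complete on words. An StA2TA with $n$ states has an equivalent N1TA with $2^{2^{O(n)}}$ states, and $2^{2^{\Omega(n)}}$ states can be necessary, even on words. The lower bounds hold with priorities $0$ and $1$.*

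## 3 Solving Stair Parity Games

The strategy trees of [5, 12] prescribe moves as a function of the state and the stack content. A small example shows why this fails for stair conditions.

**Example 5.** Player 0 owns the states $v,u$ of priority $1$ and the state $g$ of priority $0$. The initial state is $v$, and the moves are
$$v\xrightarrow{\rm push}v,\qquad v\xrightarrow{\rm pop}u\xrightarrow{\rm push}g\xrightarrow{\rm skip}v .$$
She wins by taking the cycle once from every positive level, since then all visits to $g$ are steps. A positional strategy either pushes forever or repeats the cycle forever from one level. In both cases almost all steps have priority $1$.

We therefore use the reduction of [9], which adapts that of [13]. The *claim game* has positions $(q,\gamma,R)$, where $(q,\gamma)$ is a configuration and $R\subseteq Q$ is a *claim*. Initially $R=\emptyset$. The owner of $q$ selects a move.

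- A skip to $q'$ leads to $(q',\gamma,R)$.
- A pop to $q'$ ends the play, and Player 0 wins iff $q'\in R$.
- After a push to $(q',\gamma A)$, Player 0 names a claim $R'$. Player 1 then continues either from $(q',\gamma A,R')$ or from $(r,\gamma,R)$ for some $r\in R'$.

Infinite plays are evaluated by the ordinary parity condition.

**Lemma 6** ([9]). *Player 0 wins a stair game iff she wins its claim game.*

*Proof.* Suppose she wins the claim game. In the stair game she maintains the invariant that the pending positions, with their claims, form a play consistent with her winning strategy. Skips and pushes extend this play. A pop leads to a state $r$ in the claim named at the matching push. The new pending positions then form the play in which Player 1 chose $r$ at that push. Hence the steps of an infinite play form a winning play of the claim game.

Conversely, let $\sigma$ win the stair game. She maintains a $\sigma$-history. At a push, she claims the states in which a continuation consistent with $\sigma$ can first return to the level before the push. If Player 1 chooses such a state, she appends such a continuation. Every pop respects the current claim, and every infinite play is the sequence of steps of a $\sigma$-play. ∎

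For a pushdown game only the top symbol of $\gamma$ matters, so the claim game reduces to a finite parity game. If Player 0 wins it, she has a positional winning strategy [4]. The proof above turns this into a *standard strategy* $\sigma$ for the stair game. Let $N$ exceed the number of positions of the finite game. Then:

**(S1)** The residual of a $\sigma$-history is determined by its last configuration and a stack of claims, which is pushed and popped together with the game's stack.

**(S2)** Let $c$ be odd. If a sequence of consecutive pending positions of a $\sigma$-history has no priority below $c$, then it has fewer than $N$ occurrences of $c$.

A violation of (S2) would give a cycle with least priority $c$ that is consistent with the positional strategy.

## 4 Proof of Theorems

### Exchanging Histories

All our upper bounds on memory come from one construction, in which Player 0 pretends from time to time that the past was as bad as possible. This idea is familiar from signature proofs of positional determinacy [4, 13]. The scores below are a variant of the stair-scores of [6]. In view of Example 5, the issue is to control what an exchange forgets.

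Fix a standard strategy $\sigma$. For a $\sigma$-history, a level $n$ up to its last one, and an odd priority $c$, let $s_{n,c}$ count the pending positions on level $n$ that have priority $c$ and are not followed by a pending position on level $n$ of smaller priority. By (S2), $s_{n,c}<N$. The *score* lists these numbers by increasing $n$, and within a level by increasing $c$. Scores are compared lexicographically.

Suppose each history is assigned a *type*, which includes its last configuration. For each type of a $\sigma$-history, fix a *representative*: a $\sigma$-history of that type with maximal score. It exists because there are finitely many scores of each length.

An *exchange strategy* keeps a *virtual history*, initially the trivial one. It plays as $\sigma$ does after the virtual history, and appends each move made. Whenever the current level lies in a prescribed set, it replaces the virtual history by the representative of its type. The virtual history is always a $\sigma$-history ending in the current configuration, so Player 0 is never stuck.

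**Lemma 7.** *An exchange strategy wins every infinite play that does not diverge.*

*Proof.* Let $n$ be the lowest level visited infinitely often. Suppose the least priority $c$ seen infinitely often there is odd. Eventually the play stays on levels $\ge n$ and sees no priority below $c$ on level $n$.

From then on, consider the virtual score up to the entry $s_{n,c}$. A replacement does not decrease it. Appending a move leaves it unchanged, except that each visit to priority $c$ on level $n$ increases it. It thus increases infinitely often within a finite set, which is impossible. ∎

### Games with Positional and Polynomial Memory

We prove Theorem 3(1). In both cases replacements take place on all levels. The memory at $v$ is then at most the number of types with last configuration $v$. By Lemma 7, only divergent plays need attention.

*Priorities 1 and 2.* Let the type be the last configuration, so that the strategy is positional. A score counts the pending positions of priority $1$ on each level. By (S2) its entries sum to less than $N$.

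Once a step on level $n$ has been appended, the virtual score restricted to levels $\le n$ never decreases. In a divergent play all these restrictions therefore stabilize, to the prefixes of an infinite sequence $s$ with sum less than $N$. Choose $n_0$ such that $s$ vanishes above $n_0$, and wait until the restriction to levels $\le n_0$ is stable. A later step of priority $1$ on a level $n>n_0$ would raise the restriction to levels $\le n$ above its limit. Hence only finitely many steps have priority $1$.

*Arbitrary priorities.* Put $b_0=0$ and $b_j=2^{2^j}$ for $j\ge1$. Divide the levels into blocks $[b_j,b_{j+1})$. For a level $m$ in block $j$, up to the current level, let $\mu_m$ be the least priority of a pending position with level in $[b_j,m]$. The type consists of the last configuration and the sequence $\mu$.

The type after a move depends only on the previous type and the move. Indeed, suppose the move reaches priority $c$ on level $m$. A skip or pop replaces $\mu_m$ by $\min(\mu_m,c)$ and discards higher entries. A push sets $\mu_m=c$ if $m$ begins a block, and $\mu_m=\min(\mu_{m-1},c)$ otherwise. So the real and virtual histories always have the same type.

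In a divergent play, let $c_j$ be the least priority of a step in block $j$. The least priority occurring at infinitely many steps is $c=\liminf c_j$. Some finite interval of blocks has $c_j\ge c$ throughout, with equality at least $N$ times. Every sufficiently late virtual history has these same block minima. By (S2), $c$ is even.

Within a block, $\mu$ is nonincreasing, so $L$ levels of a block admit at most $(L+1)^{k-1}$ sequences. Let $n$ lie in block $J$. For this block, $L+1\le n+2$. If $J\ge1$, the product of the numbers $L+1$ over the earlier blocks is at most $5\,b_2\cdots b_J\le b_J^2\le n^2$. This gives at most $(n+2)^{3(k-1)}$ types per configuration. ∎

### One-Counter Games with Two Priorities

With priorities $0$ and $1$, replacing on every level fails by Example 5. On a one-counter graph it suffices to replace rarely.

**Lemma 8.** *If Player 0 wins a stair one-counter game with priorities $0$ and $1$, she wins with bounded memory.*

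*Proof.* Let the type be the last configuration, and replace on the levels divisible by $p=N|Q|$.

By (S1), the future behavior depends only on the configuration and the virtual stack of claims. Given the current level, the last replacement took place at one of at most $2|Q|$ configurations. Since then only the top $p$ claims can have changed. So the memory is bounded.

Consider a divergent play and a multiple $a$ of $p$. It suffices to find a step of priority $0$ on a level in $(a,a+p]$. Let $t_0$ be the last time on level $a$, and let $t_1<\dots<t_m$ be all later times on level $a+p$. Let $\ell_i$ be the lowest level above $a$ on which the *real* history at time $t_i$ has a pending $0$, with $\ell_i=\infty$ if there is none.

(i) *We have $\ell_1\le a+N$.* No replacement occurs strictly between $t_0$ and $t_1$. Just before the replacement at $t_1$, the real and virtual histories therefore have the same pending positions on levels $a+1,\dots,a+N$. By (S2), one of them has priority $0$.

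(ii) *If $i<m$ and $\ell_i+N\le a+p$, then $\ell_{i+1}\le\ell_i+N$.* Let $e$ be the lowest level in the time interval $[t_i,t_{i+1}]$. If $e\ge\ell_i$, the old $0$ remains pending. Otherwise the play runs strictly between levels $a$ and $a+p$ inside this interval, without replacement. As in (i), it leaves a pending $0$ on a level in $(e,e+N]$.

(iii) *If $i<j$ and the states at $t_i$ and $t_j$ agree, then $\ell_j\le\ell_i$.* There is only one stack content per level, so the virtual histories after these two replacements agree. Repeating the segment from $t_i$ to $t_j$ forever is thus consistent with the strategy. By Lemma 7, the lowest level $e$ of the segment carries a $0$, and this $0$ is pending at $t_j$. If $e<\ell_i$, it gives the claim. Otherwise the old $0$ remains pending.

Start at index $1$. Alternately jump to the last index with the same state and advance by one, until $m$ is reached. Each advance leaves a state for good, so there are at most $|Q|-1$ advances. By (i)–(iii), $\ell_m\le a+N|Q|=a+p$. After $t_m$ the play stays above $a+p$, so this pending $0$ is a step. ∎

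**Lemma 9.** *If Player 0 wins a stair one-counter game with bounded memory, she has a one-counter winning strategy.*

*Proof.* Number the residuals at each configuration by elements of a fixed finite set $M$. The strategy is then described by a word $\theta_0\theta_1\cdots$ over a finite alphabet. For each state and number, the table $\theta_n$ gives Player 0's move on level $n$ and the new number after each move.

Any such word defines a graph on $Q\times M\times\mathbb N$. Add a *summary edge* between two vertices on the same level if some path joins them through higher levels only. The step sequences of infinite plays are exactly the infinite paths from the initial vertex that use skip, push and summary edges.

Reachability is MSO-definable over the word. Hence so are the summary edges, and the requirement that Player 0 is given a legal move at each of her reachable vertices. A losing path that never descends can be guessed, level by level, by a Büchi automaton reading the tables and the summary edges.

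By Büchi's theorem [1], the words describing winning strategies form an $\omega$-regular language. It is nonempty, so it contains an ultimately periodic word. As in [5], a one-counter automaton can follow a position in such a word in both directions. It keeps the offset within the prefix or period in its state, and counts completed periods. Storing also the game state and the element of $M$, it realizes the strategy. ∎

After subtracting an even number, an interval of size at most two lies in $\{0,1\}$ or $\{1,2\}$. Theorem 3(1) and Lemmas 8 and 9 thus show that (1) implies (2) and (3) in Theorem 2.

For the converse we need a standard pumping property.

**Lemma 10.** *For each deterministic one-counter automaton with $\varepsilon$-moves there is a constant $C$ with the following property. If $n\ge1$, $m,m'\ge Cn$ and $m\equiv m'\pmod C$, then $(q,m)$ and $(q,m')$ accept the same words of length at most $n$. In particular, these words distinguish only $O(n)$ classes of configurations.*

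*Proof.* Let $K$ be the number of states, and put $C=4K\cdot K!$. The two runs make the same moves while both counters are positive. Until a cycle of $\varepsilon$-moves is entered, each letter and the $\varepsilon$-moves before it lower the counter by at most $K$.

If a cycle is entered that does not decrease the counter, both runs stay in it forever. If it decreases the counter by $e\le K$, then $e$ divides $m-m'$. Both runs then traverse the whole cycle and reach zero in the same state, after which they coincide. ∎

### Games with Priorities $0,\dots,2d$

We prove Theorem 3(2). The game starts in a state $x$ of Player 1. From $x$ he has the following options, each of which ends in $x$ again.

- $U$: push twice.
- $D$: pop twice.
- $O_i$ for $1\le i\le d$, an *offer of rank $i$*: skip to the state $v_i$ of Player 0.

She *refuses* or *accepts* an offer:
$$\mathsf{no}:\ \ v_i\xrightarrow{\rm push}w_i\xrightarrow{\rm push}x,\qquad\quad \mathsf{yes}:\ \ v_i\xrightarrow{\rm pop}u_i\xrightarrow{\rm push}g_i\xrightarrow{\rm push}w_i\xrightarrow{\rm push}x .$$
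Put $col(u_i)=col(w_i)=2i-1$ and $col(g_i)=2i-2$. All other states have priority $2d$. Only the states $v_i$ belong to Player 0, and each move of Player 1 has its own letter. Pops are unavailable on level $0$. The game is blind and visibly.

At $(x,2f)$ we view the stack as *frames* $0,\dots,f$. An offer from this configuration is *made in* frame $f$. Both $U$ and $O_i$ open a new frame $f+1$, and $D$ closes frame $f$. A frame is *permanent* if it is never closed.

**Player 0 wins.** In each frame other than $0$, she accepts an offer iff its rank is smaller than all ranks already accepted in that frame.

If the play does not diverge, let $f$ be the highest permanent frame. She accepts at most $d$ offers in it. So almost all steps lie on level $2f$ and have priority $2d$.

If the play diverges, each step of priority $2i-1$ comes from an offer of rank $i$ in a permanent frame. Unless this is frame $0$, the last offer accepted there has rank $j\le i$. Its visit to $g_j$ is a step of smaller, even priority. Each frame contributes finitely many steps, so she wins.

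**Two ways to lose.** Player 0 loses in each of the following cases.

(a) She accepts infinitely many offers in one frame $f$. Then almost all steps are visits to states $u_i$ on level $2f-1$.

(b) Infinitely many permanent frames are opened by $O_i$, but only finitely many contain an accepted offer of rank $\le i$. Then $2i-1$ occurs at infinitely many steps, and no smaller even priority does.

Fix a winning strategy $\sigma$. We write $\sigma$-histories ending in $x$ as words over $U,D,O_1,\dots,O_d$.

**Forcing acceptance.** An *extension* of a history is a continuation that begins with $U$ and does not close the frame opened by this $U$. It is *$i$-clean* if none of the new frames still open at its end contains an accepted offer of rank $\le i$. Consecutive $i$-clean extensions compose to an $i$-clean extension. A history is *$i$-eager* if $\sigma$ accepts $O_i$ after each of its $i$-clean extensions.

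Every history can be made $i$-eager by an $i$-clean extension. Otherwise, after an initial $U$, Player 1 could forever append an $i$-clean extension followed by a refused $O_i$, and win by (b).

An $i$-clean extension is $j$-clean for $j\le i$, and so preserves $j$-eagerness. Treating $i=1,\dots,d$ in order, we obtain a history $w$ that is $i$-eager for all $i$. Let $b$ be its top frame.

**Forcing refusal.** A word is *balanced* if it ends in the frame where it began, without closing that frame. The top frame of a history is *$i$-saturated* if $\sigma$ refuses $O_i$ after every continuation $UzD$ with $z$ balanced.

If the top frame is not $i$-saturated, Player 1 can append a word $UzD\,O_iD$ whose last offer is accepted. By (a), this can be repeated only finitely often. So he can $i$-saturate the top frame while making only offers of rank $i$ in it.

**Counting histories.** Let $b<f_d<\dots<f_1<F$. Starting from $w$, Player 1 opens frames by $U$ up to frame $F$. On reaching frame $f_i$, he $i$-saturates it. The answer of $\sigma$ to a subsequent test $D^{F-f}O_i$ is
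$$\mathsf{no}\ \text{ if } f=f_i \text{ or } f=0,\qquad\qquad \mathsf{yes}\ \text{ if } b<f<f_i. \tag{$*$}$$
For $f=f_i$ this follows from saturation, and for $f=0$ acceptance is unavailable. For $b<f<f_i$, the frames $b+1,\dots,f$ contain only offers of rank greater than $i$, so $i$-eagerness applies.

Hence $f_i$ is the least $f>b$ at which the test of rank $i$ is refused. The residual determines all the $f_i$, and
$$\mathrm{mem}_\sigma(x,2F)\ge\binom{F-b-1}{d}.$$

Now put $e_i=F-f_i$. Choose $1\le e_1<\dots<e_d\le n$ and $F=n+j(b+1)$ with $1\le j\le n$. By $(*)$, two different choices are separated by a test that is legal after both histories:

- If $e_i<e_i'$ for some $i$, use $D^{e_i'}O_i$.
- If all $e_i=e_i'$ and $F<F'$, use $D^FO_1$.

This gives $n\binom nd=\Omega(n^{d+1})$ histories that are pairwise separated by words of length $O(n)$. For a realtime $d$-counter automaton, such words distinguish only $O(n^d)$ classes of configurations, because a counter above a suitable multiple of $n$ cannot reach zero. For a one-counter automaton with $\varepsilon$-moves they distinguish $O(n)$ classes, by Lemma 10. Neither automaton can decide $\sigma$. ∎

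### Games with Priorities $1,2,3$

The case $d=1$ above settles the interval $\{0,1,2\}$. For $\{1,2,3\}$ we use states $\mathit{base},\mathit{mark},\mathit{up},\mathit{down}$ with priorities $2,1,2,3$. The play starts in $\mathit{base}$, and Player 0 owns $\mathit{down}$. The moves are
$$\mathit{base}\xrightarrow{\rm push}\mathit{mark}\xrightarrow{\rm skip}\mathit{up},\qquad \mathit{up}\xrightarrow{\rm push}\mathit{up},\qquad \mathit{up}\xrightarrow{\rm skip}\mathit{down},$$
$$\mathit{down}\xrightarrow{\mathsf{yes}:\ \rm pop}\mathit{down},\qquad \mathit{down}\xrightarrow{\mathsf{no}:\ \rm push}\mathit{base}.$$

From $\mathit{up}$, Player 1 may also start a *test*. He skips to a new state, pops $j\ge0$ times, and skips to a state where Player 0 must say whether the level is $0$. Call this word $T_j$; its length is $j+2$. A correct answer leads to a loop of priority $2$, and a wrong one to a loop of priority $1$. The other test states have priority $2$.

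Player 0 wins by answering tests correctly, and by descending in $\mathit{down}$ exactly to the level of the latest visit to $\mathit{base}$. If there are infinitely many rounds, every visit to $\mathit{base}$ is a step and no visit to $\mathit{mark}$ is. If Player 1 stays in $\mathit{up}$, she wins as well.

Let $\sigma$ be any winning strategy.

**Lemma 11.** *$\mathrm{mem}_\sigma(\mathit{up},H)\to\infty$ as $H\to\infty$.*

*Proof.* All histories and continuations in this proof are test-free and consistent with $\sigma$. The *floor* of a history is the least level reachable from it, counting its last position. It is determined by the last configuration and the residual, and it never decreases along a play.

First, every history has continuations ending in $\mathit{base}$ with arbitrarily high floor. Since $\mathit{base}$ is always reachable, the alternative is that all its continuations have bounded floor. Player 1 could then produce a play that does not diverge. On the lowest level visited infinitely often, only $\mathit{down}$ can recur, because the other states are reached by a push or by a push followed by a skip. Player 0 would lose.

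Second, there is a history $w$ with this property: whenever Player 1 subsequently moves from $(\mathit{base},\ell)$ straight to some $(\mathit{up},H)$, the floor is at most $\ell$. Otherwise every history could be continued so that a new visit to $\mathit{mark}$ is pending on a level no higher than the floor. That visit is bound to be a step. Repeating this gives infinitely many steps of priority $1$.

Choose histories $w_1,w_2,\dots$ extending $w$ such that $w_j$ ends in $(\mathit{base},\ell_j)$ and has floor above $\ell_{j-1}$, where $\ell_0=-1$. For $H>\ell_j$, continue $w_j$ straight to $(\mathit{up},H)$. The resulting floor lies in $(\ell_{j-1},\ell_j]$. These intervals are disjoint, so $\mathrm{mem}_\sigma(\mathit{up},H)\ge j$ whenever $H>\ell_j$. ∎

Suppose a deterministic one-counter automaton decides $\sigma$. Let $K_H$ be the set of its configurations immediately after reading a $\sigma$-history that ends in $(\mathit{up},H)$. By Lemma 11, $|K_H|\to\infty$.

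A configuration in $K_H$ accepts $T_H$ and rejects $T_j$ for $j<H$. So the sets $K_H$ are disjoint. By Lemma 10, for each state $q$ and residue $r$ modulo $C$, at most one $K_H$ contains a configuration $(q,m)$ with $m\equiv r$ and $m\ge C(H+2)$.

Hence, from some $H_0$ on, all counter values in $K_H$ are below $C(H+2)$. Disjointness gives $\sum_{H=H_0}^n|K_H|=O(n)$, which contradicts $|K_H|\to\infty$.

Every interval of size at least three contains an even shift of $\{0,1,2\}$ or $\{1,2,3\}$. This completes the proof of Theorem 2. ∎

### Stair Two-Way Automata

**Upper bounds.** The proof of Lemma 6 applies unchanged to acceptance games. An StA2TA with states $Q$ is therefore equivalent to an A2TA with states $(q,R)\in Q\times\mathcal P(Q)$. The transition of $(q,R)$ is obtained from that of $q$ by replacing

- $(\circ,q')$ with $(\circ,(q',R))$,
- $(\uparrow,q')$ with the truth value of $q'\in R$,
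- $(\downarrow_A,q')$ with $\bigvee_{R'\subseteq Q}\big[(\downarrow_A,(q',R'))\wedge\bigwedge_{r\in R'}(\circ,(r,R))\big]$.

This automaton has exponential size. An A2TA with $m$ states has an equivalent N1TA with $2^{\mathrm{poly}(m)}$ states, and emptiness of A2TA is in EXPTIME [12]. On words it is in PSPACE [11]. The upper bounds of Theorem 4 follow.

**Comparing two nodes.** One pebble makes emptiness of alternating tree automata 2EXPTIME-complete [14]. An StA2TA has no pebble, but a pending position of priority $0$ can play a similar role. The automaton cannot detect this position. Player 0 must nevertheless return to it exactly, because stopping early lets Player 1 loop and overshooting erases it.

Let $\Sigma$ contain two separators $\#$ and $\diamond$. A tree is *segmented* if its root is labeled $\#$ and every branch contains infinitely many $\#$. The *segment* of a $\#$-node consists of the proper descendants reached without entering another $\#$-node. Segments are finite by König's lemma.

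Two nodes $x,y$ of a segment are *linked* if $x$ is an ancestor of $y$, exactly one $\diamond$ lies strictly between them, and $y$ is not labeled $\diamond$.

A *local test* moves a fixed number of times in a fixed downward direction and checks the label there. Given local tests $\alpha_i,\beta_i$ for $1\le i\le m$, call a segment *valid* if all its linked pairs satisfy
$$\varphi(x,y)=\bigvee_{i=1}^m\big(\alpha_i(x)\wedge\beta_i(y)\big).$$

**Lemma 12.** *There is an StA2TA with priorities $0,1$ and $m+5$ states, besides those of the tests, that accepts each segmented tree whose segments are all valid and rejects each segmented tree whose segments are all invalid.*

*Proof.* Write $\Downarrow q$ for $\bigwedge_{A}(\downarrow_A,q)$. The initial state is $\mathit{out}$. The states $d_0,d_1$ have priority $0$, and all others have priority $1$.

| state | on $\#$ | on $a\ne\#$ |
|---|---|---|
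| $\mathit{out}$ | $\Downarrow\mathit{seek}$ | $\Downarrow\mathit{out}$ |
| $\mathit{seek}$ | true | $\Downarrow\mathit{seek}\ \wedge\Downarrow d_0$ |
| $\mathit{back}$ | true | $(\uparrow,\mathit{back})\ \wedge\Downarrow d_0$ |
| $d_0$ | true | $\Downarrow d_1$ if $a=\diamond$, else $\Downarrow d_0$ |
| $d_1$ | true | true if $a=\diamond$, else $\Downarrow d_1\wedge\bigvee_i\big(\beta_i\wedge(\uparrow,r_i)\big)$ |
| $r_i$ | false | $\big(\alpha_i\wedge(\uparrow,\mathit{back})\big)\vee\big((\uparrow,r_i)\ \wedge\Downarrow\mathit{out}\big)$ |

A *probe from $x$* begins when Player 1 moves into $d_0$ from $\mathit{seek}$ or $\mathit{back}$ at $x$. He can reach the disjunction in $d_1$ exactly at the nodes $y$ linked to $x$. In state $r_i$, Player 0 *stops* by taking the first disjunct and *continues* by taking the second.

Suppose all segments are valid. After a probe from $x$ to $y$, she chooses $i$ with $\alpha_i(x)\wedge\beta_i(y)$, continues up to $x$, and stops there. She passes all tests and never meets *false*. The next probe in the same segment starts from a proper ancestor of $x$.

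An infinite play therefore passes through infinitely many segments. It leaves each by entering $\mathit{out}$ from a proper descendant of the origin $x$ of the last probe. The first position of that probe, at a child of $x$, has priority $0$ and is still pending. It is a step, because no move leads upward from a $\#$-node. So she wins.

Suppose all segments are invalid. In each segment, Player 1 fixes a linked pair $x,y$ violating $\varphi$ and probes from $x$ to $y$. If she chooses $i$ with $\beta_i(y)$ false, he wins by that test. Otherwise $\alpha_i(x)$ is false, and he lets her move up.

- If she stops before $x$, he returns to $x$ in state $\mathit{back}$ and repeats the probe.
- If she stops at $x$, he wins by the test $\alpha_i$.
- If she continues at $x$, he leaves the segment through $\mathit{out}$.

If the play stays in one segment forever, almost all steps are visits to $x$ of priority $1$. Otherwise every position of priority $0$ is followed by a visit to its proper ancestor $x$, and so is not a step. He wins in both cases. ∎

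**Hardness.** We use the usual encoding of computations by addressed cells. Alternating exponential space equals 2EXPTIME [3]. Take an alternating machine with binary branching that uses $2^n$ cells on a given input, where $n$ is polynomial in the input length.

A configuration is written along direction $0$ of the binary tree as $\diamond$ followed by $2^n$ blocks. Each block has a *head* letter followed by an $n$-bit address. The head gives the contents of the cell and its two neighbors, including any machine state. It also gives the choice $e\in\{0,1\}$ that produced this configuration.

Each segment starts with the initial configuration. A universal configuration is followed by two configurations, one for each $e$. An existential configuration is followed by one, and an accepting configuration by none. Rejecting configurations are forbidden. All unused children are labeled $\#$.

A one-way alternating Büchi automaton of polynomial size checks that the tree is segmented and that all segments have this format. In particular, it checks within each configuration that the addresses count from $0$ to $2^n-1$, that neighboring heads are consistent, and that exactly one machine state occurs. For a one-way automaton every position is a step, so stair acceptance and ordinary acceptance coincide.

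Let $\varphi(x,y)$ say that $x$ or $y$ is not a head, or that their addresses differ, or that the cell at $y$ results from the three cells at $x$ under the choice recorded at $y$. This has the required form with polynomially many disjuncts. A correctly formatted segment is valid iff it encodes an accepting computation tree.

Take the conjunction of the format automaton and the automaton of Lemma 12. If the machine accepts, the tree repeating one valid segment everywhere is accepted. If it does not, all segments of every correctly formatted tree are invalid, and the language is empty. This proves 2EXPTIME-hardness. Deterministic machines and $|\Gamma|=1$ give EXPSPACE-hardness.

**Size of one-way automata.** Consider words over $\{\#,\diamond,h,0,1\}$. For $S\subseteq\{0,1\}^n$, let $u_S$ list the words $ha$ with $a\in S$. Let $\varphi(x,y)$ say that $x$ or $y$ is not labeled $h$, or that the $n$ bits following them differ. Lemma 12 gives an automaton with $O(n)$ states. The segment in $\#u_S\diamond u_{S'}$ is valid iff $S\cap S'=\emptyset$.

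Take an equivalent nondeterministic one-way parity automaton with $M$ states. The *behavior* of a finite run consists of its first state, least priority and last state. Call a behavior *spoiled* if it occurs on some invalid word $\#u_S\diamond u_{S'}$.

Put $v_S=\#u_S\diamond u_{\overline S}$, where $\overline S$ is the complement of $S$. The word $v_S^\omega$ is accepted. So some run on $v_S$ has an unspoiled behavior, since otherwise every factor $v_S$ could be replaced by an invalid one without losing acceptance.

Split such a run after $\diamond$ and record the behaviors of the two parts. There are at most $M^5$ records. If $S\ne S'$ had the same record, the same unspoiled behavior would occur on both $\#u_S\diamond u_{\overline{S'}}$ and $\#u_{S'}\diamond u_{\overline S}$. One of these is invalid, a contradiction. Hence $M^5\ge2^{2^n}$, which completes the proof of Theorem 4. ∎

## 5 Conclusion

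Under the stair condition, the format of a winning strategy depends on the number of priorities as well as on the game graph. The one-counter format is preserved for two priorities and lost for three. The reason is that a player may have to remember on which levels certain priorities are pending, which the configuration does not record. The same effect makes stair two-way automata exponentially harder than ordinary ones.

Two questions remain. For $k$ priorities, the optimal degree of the memory bound lies between $\lfloor(k-1)/2\rfloor$ and $3(k-1)$; what is its exact value? And can each individual stair one-counter game be won with some finite number of realtime counters? By Theorem 3, that number would have to grow with the number of priorities.

## References

[1] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

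[2] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.

[3] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[4] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS* 1991.

[5] W. Fridman. Formats of winning strategies for six types of pushdown games. *GandALF* 2010. arXiv:1006.1415.

[6] W. Fridman, M. Zimmermann. Playing pushdown parity games in a hurry. *GandALF* 2012. arXiv:1210.2458.

[7] O. Kupferman, M. Y. Vardi. An automata-theoretic approach to reasoning about infinite-state systems. *CAV* 2000.

[8] C. Löding. Decision problems for deterministic pushdown automata on infinite words. 2014. arXiv:1405.5596.

[9] C. Löding, P. Madhusudan, O. Serre. Visibly pushdown games. *FSTTCS* 2004.

[10] A. Rabinovich, W. Thomas. Logical refinements of Church's problem. *CSL* 2007.

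[11] O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS* 2006.

[12] M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP* 1998.

[13] I. Walukiewicz. Pushdown processes: games and model checking. *CAV* 1996.

[14] V. Weber. Hybrid branching-time logics. 2007. arXiv:0708.1723.
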